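# HOW MUCH NONLINEAR ESTIMATORS CAN GAIN IN LOCAL MINIMAX LEARNING OVER CONVEX CLASSES: FINITE SAMPLE CONSTANTS FOR TWO CLASS AND OTHER INDEPENDENT DATA

Claude

*Autonomous unpublished manuscript*

Jones's local minimax theory finds the best affine estimator of a function at a query point, with an error bound computed from worst case noise variances. We ask how much arbitrary estimators can gain under squared error loss. For independent two class data and a convex class unchanged by exchanging the labels, his minimax value can be lowered by a factor of at most 2, and 2 is attained. We then drop the symmetry and allow independent responses with any compact convex set of laws. The best additive estimator, computed with the true variances, is within a factor 9/4 of the best estimator. The optimal factor is identified as the extremal value of an explicit family of Poisson problems, although we do not find its decimal expansion. It is already approached by two class problems and exceeds 25/16, so the Gaussian bound 5/4 fails. The reduction of the affine problem to a hardest segment also fails, by a factor whose supremum is exactly 4/3.

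CONTENTS

- I. Introduction and Summary
- II. Affine and Unrestricted Local Estimation with Convex Context
- III. Limits on Improving the Local Complexity
- IV. Contexts without Symmetry: the Factors 4/3 and 9/4
- V. The Best Constant: Reduction to Poisson Counts
- VI. Remarks on What Remains Open

## I. Introduction and Summary

Jones [10] estimates $f(x_0)$ by an affine function of the responses. The weights minimize the worst mean squared error over all functions consistent with a local model and with side information, called context. A principal application is the probability of class membership, where he bounds each noise variance by 1/4. He leaves nonlinear estimators to later work, and notes that in classification the worst case variances may be unattainable. His bounds could therefore be improved in two ways: by using the true variances, and by using nonlinear estimators.

Theorem I bounds the two gains together for convex classes that treat the two labels alike. Their combined effect is at most a factor 2, and this is sharp.

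Our main results concern contexts without this symmetry, such as the knowledge that one class is rare. Let $\mathcal A$ be the minimax risk of affine estimators, computed with the true variances, and $\mathcal R$ that of all estimators. In Gaussian noise one proves $\mathcal A\le\frac54\mathcal R$ in two steps. First, $\mathcal A$ is the supremum of the affine risks of segments in the class. Second, each segment is a bounded normal mean problem. Both conclusions fail for two class data.

For independent responses and a compact convex class we prove the following replacements. They hold for every sample size, design and dimension.

- Some segment has affine risk at least $\frac34\mathcal A$, and $\frac34$ is best possible (Theorem II).
- On the same segment every estimator has maximum risk at least $\frac49\mathcal A$ (Theorem II).
- The best constant $\nu^*$ in $\mathcal A\le\nu^*\mathcal R$ is given by Poisson problems indexed only by a mean zero law on $[-1,1]$ (Theorem III). It satisfies $25/16<\nu^*\le9/4$.

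In root mean squared error, the worst case price of using an affine estimator is thus more than 25% and at most 50%. Sections IV and V do not depend on Section III.

## II. Affine and Unrestricted Local Estimation with Convex Context

### A. Statement of Problem and Review of Earlier Results

Let $Y_j=f(x_j)+N_j$, $j=1,\dots,k$, with fixed predictors. The noise has mean zero and covariance at most a positive definite matrix $\sigma$. Let $\mathcal C$ be the set of functions satisfying both the context and the approximate local model. The local complexity of [10] is

$$\mathcal L=\inf_{w^*,w}\Big\{w^t\sigma w+\sup_{f\in\mathcal C}\Big(w^*+\sum_j w_jf(x_j)-f(x_0)\Big)^2\Big\}.\tag{1}$$

In the *two class problem* the $Y_j$ are independent Bernoulli variables with means $f(x_j)$, and we take $\sigma=\frac14\mathbf I$.

More generally, let $Y_j$ take values in a Polish space. A *state* $p=(T(p),P_1,\dots,P_k)$ consists of a real target and a law for each response. Under $p$ the responses are independent. A *problem* is a nonempty convex set $\mathcal K$ of states, compact when laws carry the weak topology. Convex combinations are taken coordinate by coordinate, so the responses remain independent.

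An estimator is *additive* if it has the form $\sum_jh_j(Y_j)$ with each $h_j$ bounded and continuous. Put

$$\mathcal A(\mathcal K)=\inf_{H\text{ additive}}\ \sup_{p\in\mathcal K}E_p(H-T(p))^2.$$

Define $\mathcal R(\mathcal K)$ in the same way with all measurable estimators. An invertible affine change of the target does not alter $\mathcal A/\mathcal R$.

For two class data, additive means affine and $T=f(x_0)$. Taking the closure of the set of states changes neither risk, and $\mathcal R\le\mathcal A\le\mathcal L$. For i.i.d. data, averaging over permutations shows that all the $h_j$ may be taken equal.

The closest earlier results are these.

1. **Gaussian noise.** Ibragimov and Has'minskii [8] and Donoho [2] reduce the affine problem to segments. The sharp ratio is that of the bounded normal mean problem, which is at most 5/4 [3].

2. **Sampling models.** For i.i.d. data and compact convex classes, Polyanskiy and Wu [13, Theorem 1] obtain $\mathcal A\le(1+\sqrt e)^2\mathcal R$, a factor of about 7. Juditsky and Nemirovski [11] prove near optimality of affine estimators in discrete and Poisson models for a different criterion, the width of confidence intervals.

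3. **Binary responses.** Ishihara, Sawada and Yata [9] compute the minimax linear shrinkage estimator with nonnegative weights for a Lipschitz class. They compare it with the estimator based on the variance 1/4.

### B. An Information Inequality for Segments

Let $p_\zeta$, $-1\le\zeta\le1$, be an affinely parametrized segment of states. Since $p_0$ is its midpoint, $P_{j,\zeta}=(1+\zeta\ell_j)P_{j,0}$ with $|\ell_j|\le1$. For $|\zeta|<1$ the score

$$\Sigma_\zeta=\sum_j\frac{\ell_j(Y_j)}{1+\zeta\ell_j(Y_j)}$$

is bounded and has mean zero. Its variance is the Fisher information $I(\zeta)$. The following is a case of the weighted van Trees inequality [5].

**Lemma I.** Let $a>0$, and let $J_a$ be the mean of $(1-\zeta^2)I(\zeta)$ under the density proportional to $(1-\zeta^2)^{a/2}$. Every estimator of $\zeta$ has maximum risk at least

$$\frac{a}{(a+1)(a+J_a)}.$$

*proof of Lemma I:* We may assume $|\hat\zeta|\le1$ and $J_a<\infty$. Give $\zeta$ the prior density proportional to $(1-\zeta^2)^{a/2-1}$, for which $E\zeta^2=1/(a+1)$. Put $\psi=(1-\zeta^2)\Sigma_\zeta-a\zeta$. If $q$ is the joint density of $\zeta$ and the data, then $\psi q=\partial_\zeta[(1-\zeta^2)q]$. Integration by parts gives

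$$E(\hat\zeta-\zeta)\psi=E(1-\zeta^2)=\frac a{a+1}.$$

Also $E\psi^2=\frac a{a+1}(J_a+a)$. Apply the Cauchy–Schwarz inequality. **QED**

### C. A Simple Example in which the Gain Exceeds 25/16

On $[-1,1]$ let $f(x)=\frac3{2n}(1+sx)$, with $|s|\le1$ and $n\ge3$. This describes a rare class whose probability is linear and has a known average. Take $n$ responses at each of the points $\pm1$, and the query $x_0=1$. Estimating $f(x_0)$ is equivalent to estimating $s$.

Consider an affine estimator of $s$ with constant term $c$. By reflection we may assume $c\le0$. If $w$ is its average weight at $x=1$, its risk at $s=1$ is at least

$$(1-c-3w)^2+3(1-3/n)w^2\ \ge\ \tfrac14(1-3/n).$$

Now let $Z_\pm$ count the ones at $\pm1$, put $N=Z_++Z_-$, and use

$$\hat s=\frac{Z_+-Z_-}{N+1.2}.$$

Estimators of this form for a random number of trials appear in [6]. As $n\to\infty$ the counts converge in total variation, uniformly in $s$, to independent Poisson variables with means $\frac32(1\pm s)$. In the limit $N$ is Poisson with mean 3. Given $N$, the difference $Z_+-Z_-$ has mean $Ns$ and variance $N(1-s^2)$. The limiting risk is therefore

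$$(1-s^2)\,E\frac N{(N+1.2)^2}+s^2\,E\frac{1.44}{(N+1.2)^2}.$$

The terms with $N\le8$ contribute less than $0.15955$ and $0.15875$ to the two expectations. The event $N\ge9$ has probability less than $0.00381$, and on it both integrands are less than $0.087$. So the limiting risk is less than $0.1599$, and

$$\liminf_{n\to\infty}\mathcal A/\mathcal R\ \ge\ 0.25/0.1599\ >\ 25/16.\tag{2}$$

## III. Limits on Improving the Local Complexity

**Theorem I.** Let $\mathcal C$ be convex and symmetric about a function $f_c$.

(a) Suppose the worst case is taken over $f\in\mathcal C$ and over all mean zero noise laws with covariance at most $\sigma$, dependence allowed. Then the minimax risk among all estimators equals $\mathcal L$.

(b) In the two class problem with $f_c\equiv\frac12$, we have $\frac12\mathcal L\le\mathcal R\le\mathcal L$. The constant $\frac12$ is attained.

Part (a) is elementary. It shows that any improvement must use more than the covariance bound. Part (b) covers Theorems III and V of [10] with range $[0,1]$, and Theorem VII there with $\alpha=\frac12$. The first two compute $\mathcal L$ when the local model is exact. In the other cases the formulas of [10] are upper bounds for $\mathcal L$, and we do not measure their slack.

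*proof of Theorem I:* Let $K$ be the set of vectors $(u_0,u)\in\mathbb R\times\mathbb R^k$ of values of $f-f_c$ at the query and the predictors. Put

$$S(u)=u^t\sigma^{-1}u,\qquad \lambda=\sup_K\frac{u_0^2}{1+S(u)}.$$

We first recall why $\mathcal L\le\lambda$, as in [2], [8]. Suppose $\lambda$ is finite. Separate $K$ from the open convex set $\{u_0>\sqrt{\lambda(1+S(u))}\}$. The latter projects onto all of $\mathbb R^k$, so the separating hyperplane is a graph $u_0=B+w^tu$. We have $B\ge0$ because $0\in K$. By symmetry, $|u_0-w^tu|\le B$ on $K$. Moreover $B+w^tu\le\sqrt{\lambda(1+S(u))}$ for all $u$, which gives $B^2+w^t\sigma w\le\lambda$. Hence $\mathcal L\le\lambda$.

Now fix $(u_0,u)\in K$ and write $S=S(u)$. If $S=0$, the data cannot distinguish the targets $\pm u_0$. In either model the minimax risk is then at least $u_0^2$. So assume $S>0$.

(a) Put $m=\sqrt{S/(1+S)}$. Under $\pm(u_0,u)$ let the responses minus the values of $f_c$ equal $\xi u/m$, where $\xi\in\{-1,1\}$ has mean $\pm m$. This vector has mean $\pm u$ and covariance $uu^t/S\preceq\sigma$. With equal prior weights, the posterior mean of the sign is $m\xi$. The Bayes risk is $u_0^2(1-m^2)=u_0^2/(1+S)$. Taking the supremum gives the lower bound $\lambda\ge\mathcal L$, and (1) gives the upper bound.

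(b) On the segment $\frac12+\zeta(u_0,u)$ we have $|u_j|\le\frac12$, so

$$I(\zeta)=\sum_j\frac{4u_j^2}{1-4\zeta^2u_j^2}\le\frac S{1-\zeta^2}.$$

Lemma I with $a=\sqrt S$ gives

$$\mathcal R\ \ge\ \frac{u_0^2}{(1+\sqrt S)^2}\ \ge\ \frac{u_0^2}{2(1+S)}.$$

Thus $\mathcal R\ge\lambda/2\ge\mathcal L/2$. For equality, take one response at the query, with $f(x_0)$ ranging over $[0,1]$. Then $\mathcal L=1/8$, while the estimator $\frac14+\frac12Y_1$ of Hodges and Lehmann [7] has risk $1/16$. **QED**

## IV. Contexts without Symmetry: the Factors 4/3 and 9/4

When the variances depend on the state, an affine estimator may reach its maximum risk at several kinds of state. Some have large bias and small variance, and others the reverse. No segment need pass through all of them. We therefore keep the whole least favorable prior and build a segment by reweighting it.

### A. The Least Favorable Prior for Additive Estimators

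**Lemma II.** Suppose $\mathcal A(\mathcal K)=1$. There are a probability $\pi$ on $\mathcal K$ and a statistic $F$ with the following properties, where $b(p)=T(p)-E_pF$. For $\pi$-almost every $p$,

$$\operatorname{Var}_pF=1-b(p)^2.\tag{3}$$

For every additive $H$,

$$\int b\,d\pi=0,\qquad\int bT\,d\pi=1,\qquad\int b\,E_pH\,d\pi=\int\operatorname{Cov}_p(F,H)\,d\pi.\tag{4}$$

*proof of Lemma II:* The average risk $\int E_p(H-T)^2d\pi$ is convex in $H$. It is affine and continuous in $\pi$ on the compact convex set of probabilities on $\mathcal K$. For such a function, Fan's minimax theorem [4], also used in [13], gives $\max_\pi\inf_H=\inf_H\max_\pi$. So for some $\pi$ the infimum of the average risk is 1.

In $L^2$ of the joint law of $(p,Y)$, let $F$ be the projection of $T$ on the closure of the additive estimators. Then $F$ is a function of $Y$, and $\|F-T\|=1$.

Choose additive $F_n$ with maximum risk tending to 1. Then $\|F_n-F\|^2=\|F_n-T\|^2-1\to0$. Along a subsequence, $E_p(F_n-F)^2\to0$ for almost every $p$. Hence $E_p(F-T)^2\le1$ almost everywhere. Its average is 1, which proves (3).

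Orthogonality of $F-T$ to $1$ and to $H$ gives the first and third identities in (4). Orthogonality to $F$ gives $\int b(T-b)\,d\pi=\int(1-b^2)\,d\pi$, which is the second. **QED**

### B. A Segment that is Nearly as Hard as the Whole Problem

**Theorem II.** Every compact convex problem $\mathcal K$ with independent responses contains a segment $\Gamma$ such that

$$\mathcal A(\Gamma)\ge\tfrac34\,\mathcal A(\mathcal K),\qquad\mathcal R(\Gamma)\ge\tfrac49\,\mathcal A(\mathcal K).$$

In particular $\mathcal A(\mathcal K)\le\frac94\mathcal R(\mathcal K)$. The constant $\frac34$ cannot be increased, even for two class problems with linear $f$ on a triangle.

*proof of Theorem II:* The case $\mathcal A=0$ is trivial, so scale the target to make $\mathcal A=1$. Take $\pi,F,b$ from Lemma II, and put

$$g=\max(|b|,\tfrac12),\qquad G=\int g\,d\pi,\qquad d\mu_\zeta=\frac{g+\zeta b}G\,d\pi\quad(|\zeta|\le1).$$

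Each $\mu_\zeta$ is a probability. Its barycenter $p_\zeta$ lies in $\mathcal K$, and these barycenters form a segment $\Gamma$.

For additive $H$ write $D(H)=\int\operatorname{Cov}_p(F,H)\,d\pi$. By (4),

$$T(p_\zeta)=T(p_0)+\zeta/G,\qquad E_\zeta H=E_0H+\zeta D(H)/G.\tag{5}$$

The variance of each summand of $H$ is concave in the law of its response. Consequently

$$\operatorname{Var}_\zeta H\ge\int\operatorname{Var}_pH\,d\mu_\zeta.\tag{6}$$

For $|\zeta|<1$, (3) and the Cauchy–Schwarz inequality give

$$D(H)^2\le G\,W(\zeta)\int\operatorname{Var}_pH\,d\mu_\zeta,\qquad W(\zeta)=\int\frac{1-b^2}{g+\zeta b}\,d\pi.\tag{7}$$

*Additive estimators.* Let $\bar v$ and $\bar e$ be the variance and the squared bias of $H$, each averaged over the two endpoints of $\Gamma$. Since $\mu_0=\frac12(\mu_1+\mu_{-1})$, (6) and (7) give $D(H)^2\le GW(0)\bar v$. By (5), $(1-D(H))^2\le G^2\bar e$. Adding square roots and applying Cauchy–Schwarz,

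$$1\le G\,(G+W(0))\,(\bar v+\bar e).$$

We have $(1-b^2)/g\le4(1-g)$, both when $g=\frac12$ and when $g=|b|>\frac12$. So $W(0)\le4(1-G)$, and

$$G(G+W(0))\le G(4-3G)\le\tfrac43.$$

Thus $\bar v+\bar e\ge\frac34$.

*All estimators.* By (5), $\operatorname{Cov}_\zeta(H,\Sigma_\zeta)=D(H)/G$. By (6) and (7), the square of this covariance is at most $(W(\zeta)/G)\operatorname{Var}_\zeta H$. The score is an $L^2$ limit of additive estimators, so

$$I(\zeta)\le W(\zeta)/G.$$

Apply Lemma I with $a=1$. Let $E'$ denote the mean under the density proportional to $\sqrt{1-\zeta^2}$, for which $E'\zeta^2=\frac14$. For $|\delta|\le1$ the function $u\mapsto(1-u)/(1-\delta^2u)$ is concave on $[0,1)$. Symmetry and Jensen's inequality give

$$E'\frac{1-\zeta^2}{1+\delta\zeta}=E'\frac{1-\zeta^2}{1-\delta^2\zeta^2}\le\frac3{4-\delta^2}.$$

Taking $\delta=b/g$,

$$J_1\le\frac1G\int\frac{1-b^2}g\cdot\frac3{4-b^2/g^2}\,d\pi.$$

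When $g=\frac12$ the integrand equals $\frac32=3(1-g)$. When $g=|b|>\frac12$ it equals $(1-g^2)/g\le3(1-g)$. Hence $J_1\le3(1-G)/G$. By (5) and Lemma I,

$$\mathcal R(\Gamma)\ge\frac1{2G^2(1+J_1)}\ge\frac1{2G(3-2G)}\ge\frac49.$$

*Sharpness of 3/4.* Let $(t,s)$ range over $0\le t\le1$, $|s|\le1-t$, and let $M\ge2$ be an integer. Let $f$ be linear on a triangle with vertices $x_0,x',x''$, where

$$f(x_0)=\frac{1+s}2,\qquad f(x')=\frac t{4M}+\frac{1+s}{M^2},\qquad f(x'')=t.$$

Take $M^3$ responses at each of $x'$ and $x''$, and regard $s$ as the target.

Suppose the weights of an affine estimator at $x'$ sum to $cM^2$. At one of the states $(0,\pm1)$ its squared bias is at least $(1-c)^2$. At $(1,0)$ its variance is at least $c^2Mf(x')(1-f(x'))$, which is $(1+o(1))c^2/4$ as $M\to\infty$. Since $\min_c\max\{(1-c)^2,c^2/4\}=\frac19$, we get $\mathcal A(\mathcal K)\ge\frac19-o(1)$.

Let $Z$ count the ones at $x'$, and let $\hat t$ be the mean response at $x''$. The affine statistic $U=Z/M-M\hat t/4-1$ has mean $s$ and variance at most $t/4+3/M$. Now consider any segment.

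- If $t$ varies by at least $1/M$ on it, then $s$ is an affine function of $t$ there, with slope at most $2M$ in absolute value. Substituting $\hat t$ gives risk at most $1/M$.
- Otherwise let $t_0$ be the least value of $t$ on the segment. For $0\le c\le1$ the risk of $cU$ is at most $(1-c)^2(1-t_0)^2+c^2t_0/4+4/M$. The minimum over $c$ is
$$\big[(1-t_0)^{-2}+4/t_0\big]^{-1}+4/M\ \le\ \tfrac1{12}+4/M,$$
because the bracket is convex in $t_0$ with minimum 12 at $t_0=\frac12$.

Every segment therefore has affine risk at most $(\frac34+o(1))\mathcal A(\mathcal K)$. **QED**

## V. The Best Constant: Reduction to Poisson Counts

### A. The Extremal Problems

Choose nonzero numbers $b_1,\dots,b_m\in[-1,1]$ and positive probabilities $\pi_1,\dots,\pi_m$ with $\sum\pi_ib_i=0$. Put

$$A_i=b_i^{-2}-1,\qquad v=(\pi_1b_1,\dots,\pi_mb_m).$$

For $\theta$ in the probability simplex of $\mathbb R^m$, we observe independent Poisson counts $Z_i$ with means $A_i\theta_i$. The target is

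$$\tau(\theta)=\sum_i\theta_i/b_i.$$

A *chord* is a nonempty intersection of the simplex with a line parallel to $v$. Note that $\tau(\theta+zv)=\tau(\theta)+z$. Let $\varrho(\pi,b)$ be the supremum, over chords, of the minimax risk when $\theta$ is known to lie on the chord. The limit of the example in Section II-C is the case $m=2$, $b=\pm\frac12$.

**Theorem III.** Let $\nu^*$ be the least constant such that $\mathcal A\le\nu^*\mathcal R$ for every compact convex problem with independent responses. Then

$$\frac1{\nu^*}=\inf_{m,\pi,b}\varrho(\pi,b),\qquad\frac{25}{16}<\nu^*\le\frac94.$$

The least constant is the same for two class problems with convex classes of linear functions. It is also the same for i.i.d. sampling from convex classes of laws on finite sets.

The numerical bounds follow from (2) and Theorem II. The two directions of the identity are proved below.

### B. Every Problem is at Least as Hard as a Poisson Problem

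The idea is to convert an arbitrary estimator into a function of Poisson counts, one response at a time. This resembles the substitution of variables in multilinear polynomials used in invariance principles [12]. Here only second moments matter, so no limit theorem is needed.

*proof of Theorem III, lower bound:* Scale so that $\mathcal A=1$, and take $\pi,F,b$ from Lemma II.

*Step 1: rounding the bias.* Fix $\varepsilon>0$. Choose a finite grid in $[-1,1]\setminus\{0\}$ that contains $\pm1$ and has gaps at most $\varepsilon$. Draw $p$ from $\pi$, and round $b(p)$ at random to a neighboring grid point, preserving its conditional mean.

Let $b_1,\dots,b_m$ be the outcomes of positive probability, and $\pi_1,\dots,\pi_m$ their probabilities. Let $\pi^{(i)}$ be the conditional law of $p$ given outcome $b_i$, and $p^i\in\mathcal K$ its barycenter. Define the positive semidefinite forms

$$C_i(\cdot,\cdot)=\int\operatorname{Cov}_p(\cdot,\cdot)\,d\pi^{(i)}.$$

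The identities (4) become

$$\sum\pi_ib_i=0,\qquad\sum\pi_ib_iT(p^i)=1,\qquad\sum\pi_ib_iE_{p^i}H=\sum\pi_iC_i(F,H).\tag{8}$$

By (3), $C_i(F,F)\le r^2-b_i^2$, where $r=\sqrt{1+2\varepsilon}$.

Let $V_{ij}\ge0$ be the least constant such that

$$C_i(F,\phi)^2\le V_{ij}\,C_i(\phi,\phi)\tag{9}$$

for all bounded continuous functions $\phi$ of $Y_j$. Functions of different responses are orthogonal under $C_i$. Bessel's inequality therefore gives

$$\sum_jV_{ij}\le r^2-b_i^2.\tag{10}$$

*Step 2: splitting the counts.* Consider the Poisson problem with weights $\pi_i$ and numbers $b_i/r$. Fix a chord $\theta=\theta^0+zv$, where $v_i=\pi_ib_i$ and $\theta^0$ is in the simplex. On it the Poisson target is a constant plus $rz$. The states $p(\theta)=\sum\theta_ip^i$ form a segment in $\mathcal K$. By (8), the target $T$ on this segment is a constant plus $z$.

The count $Z_i$ has mean $\theta_i(r^2-b_i^2)/b_i^2$. By (10), we can split it at random, discarding a remainder, into independent Poisson counts $Z_{ij}$ with means $\theta_iV_{ij}/b_i^2$. The splitting does not use $z$. The variables

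$$U_{ij}=b_i\big(Z_{ij}-\theta_i^0V_{ij}/b_i^2\big)$$

are independent, with mean $z\pi_iV_{ij}$ and variance $\theta_iV_{ij}$.

*Step 3: replacing one response.* For a bounded continuous function $\phi$ of $Y_j$ define

$$\Lambda_j\phi=E_{p(\theta^0)}\phi+\sum_{i:\,V_{ij}>0}\frac{C_i(F,\phi)}{V_{ij}}\,U_{ij}.$$

This map is linear, does not depend on $z$, and sends 1 to 1. By (9), $C_i(F,\phi)=0$ when $V_{ij}=0$. So by (8) the mean of $\Lambda_j\phi$ is

$$E_{p(\theta^0)}\phi+z\sum_i\pi_iC_i(F,\phi)=E_{p(\theta)}\phi.$$

By (9) and concavity of the variance, its variance is at most

$$\sum_i\theta_iC_i(\phi,\phi)\le\operatorname{Var}_{p(\theta)}\phi.$$

Thus, everywhere on the chord,

$$E_\theta(\Lambda_j\phi)^2\le E_{p(\theta)}\phi^2.\tag{11}$$

*Step 4: replacing all responses.* First let the estimator $\hat T$ be a finite sum of products $\prod_j\phi_j(Y_j)$ of bounded continuous functions. It lies in a tensor product of finite dimensional spaces, each containing the constants. Put $\Lambda=\Lambda_1\otimes\dots\otimes\Lambda_k$.

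Choose a basis in each space. By (11), the Gram matrix of its image is at most its own Gram matrix in the semidefinite order. Tensor products of positive semidefinite matrices preserve this order. By independence on both sides, and since $\Lambda1=1$,

$$E_\theta\big(\Lambda\hat T-T(p(\theta))\big)^2\le E_{p(\theta)}\big(\hat T-T(p(\theta))\big)^2.$$

An affine transformation of $\Lambda\hat T$ therefore estimates the Poisson target with at most $r^2$ times the risk of $\hat T$. Averaging over the random splitting can only lower this risk.

An arbitrary estimator may be truncated to the range of $T$. It can then be approximated by such finite sums in $L^2$ of the joint law of the responses at the midpoint of the segment. Every joint law on the segment has density at most $2^k$ with respect to that law. The risks therefore converge uniformly on the segment.

So every chord has minimax risk at most $r^2\mathcal R(\mathcal K)$. Letting $\varepsilon\to0$ gives $\mathcal R(\mathcal K)\ge\inf\varrho$. **QED**

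### C. Two Class and I.I.D. Problems that Approach the Constant

*proof of Theorem III, sharpness:* Fix $(\pi,b)$ as in Section V-A. We add data that reveal the chord to a nonlinear estimator but do not lower the affine risk below $1-o(1)$. Let $Q$ be the orthogonal projection of $\mathbb R^m$ onto $v^\perp$.

Place the query $x_0$ and points $x_i',x_i''$, $1\le i\le m$, at the vertices of a simplex in $\mathbb R^{2m}$. For large $n$, let $f$ be the linear function with

$$f(x_i')=\frac{A_i\theta_i}n,\qquad f(x_i'')=\frac{1+(Q\theta)_i}2,\qquad f(x_0)=\frac{1+\tau(\theta)\min_i|b_i|}2.$$

These values lie in $[0,1]$. As $\theta$ varies, the functions form a compact convex class. Take $n$ responses at each $x_i'$ and each $x_i''$, and regard $\tau$ as the target.

*Affine estimators.* Let $w_i$ be the average weight at $x_i'$. Let $\beta_i$ be the target minus the mean of the estimator when $\theta$ is the $i$th vertex. Since $Qv=0$ and $\sum v_i=0$, we have $\sum v_i\beta_i=1-\sum v_iA_iw_i$. Using $b_i^2(1+A_i)=1$ and Cauchy–Schwarz,

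$$1=\sum_i\pi_ib_i(\beta_i+A_iw_i)\le\sum_i\pi_i\big(\beta_i^2+A_iw_i^2\big)^{1/2}.\tag{12}$$

The variance at the $i$th vertex is at least $(1-A_i/n)A_iw_i^2$. Hence $\mathcal A\ge1-o(1)$.

*A nonlinear estimator.* The responses at the $x_i''$ give an estimate $\hat y$ of $Q\theta$ that is consistent uniformly in $\theta$. Choose $\theta'$ in the simplex to minimize $|Q\theta'-\hat y|$. Then $\eta=|Q(\theta-\theta')|$ tends to 0 in probability, uniformly in $\theta$.

The chord through $\theta'$ contains a point $\theta''$ within $O(\eta)$ of $\theta$. To see this, write $\theta=\theta'+zv+e$ with $|e|=\eta$. The coordinates of $\theta'+zv$ sum to 1 and are at least $-\eta$. Moving $z$ toward 0 by at most $\eta/\min_i|v_i|$ makes them all nonnegative.

Choose a Poisson estimator whose maximum risk on this chord is at most $\varrho(\pi,b)+1/n$, with values in the range of $\tau$. Apply it to the numbers of ones at the $x_i'$, which are independent of $\theta'$. Their law is within $O(1/n+\eta)$ in total variation of the Poisson law at $\theta''$. Also $|\tau(\theta)-\tau(\theta'')|=O(\eta)$, and the loss is bounded. Hence $\mathcal R\le\varrho(\pi,b)+o(1)$.

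Thus $\limsup\mathcal R/\mathcal A\le\varrho(\pi,b)$ along two class problems. Together with Section V-B, this proves the identity for $\nu^*$.

*I.i.d. data.* Take $n$ independent draws from the following law. Outcome $i$ has probability $A_i\theta_i/n$. Outcome $(i,\pm)$ has probability $(1\pm(Q\theta)_i)/4m$. One further outcome $*$ receives the remaining probability.

It suffices to consider additive estimators $c+\sum_jh(Y_j)$ with $h(*)=0$. Then (12) holds with $w_i=h(i)$. At the $i$th vertex, the outcomes $i$ and $*$ alone force a variance of at least $(1-2A_i/n)A_iw_i^2$. So again $\mathcal A\ge1-o(1)$.

For the nonlinear estimator, use the first $\lfloor\sqrt n\rfloor$ draws to estimate $Q\theta$. In the remaining draws, the counts of the outcomes $1,\dots,m$ converge in total variation to the same independent Poisson counts, uniformly in $\theta$. The preceding argument gives $\mathcal R\le\varrho(\pi,b)+o(1)$. **QED**

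## VI. Remarks on What Remains Open

The factors 2 and 4/3 are exact. The factor $\nu^*$ is determined by Theorem III, but we have located it only in $(25/16,\,9/4]$. We do not know which laws approach the infimum of $\varrho$. Finding them is now a question about Poisson counts alone, with no design, function class or sample size in it.

Convexity cannot be dropped: without it the ratio of affine to unrestricted risk is unbounded even in Gaussian noise [1]. Squared error is essential to our method, since the replacement in Section V-B controls only second moments. The corresponding constants for the general losses discussed in Section VIII of [10] would need a different argument.
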